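\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rS}{\tilde{\mathcal S}}

\title{A Short Proof of the $1/e$-Approximation for $D$-optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $D$-optimal design problem asks for $k$ out of $n$ given vectors in $\R^m$ whose information matrix has the largest determinant. Singh and Xie proved that the $m$th root of this determinant can be approximated within a factor $1/e$ for all $m\le k\le n$, even when no vector may be repeated. We give a short proof of their theorem. Make $k$ independent draws from the fractional solution. The probability that each of $m$ given indices is drawn exactly once is a single multinomial term, and this term already yields the factor $1/e$. It is therefore enough to sample with replacement and discard duplicates. A one-paragraph coupling shows that conditioning on the absence of duplicates can only increase this probability, which proves the theorem for the algorithm of Singh and Xie as well. The only outside result used is the Cauchy--Binet formula.
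\end{abstract}

\section{Introduction}

An experimenter wishes to estimate a vector $\bm\beta\in\R^m$ and can afford $k$ out of $n$ available experiments, where $m\le k\le n$. Experiment $i$ is described by a vector $\bm a_i\in\R^m$ and returns $\bm a_i^\top\bm\beta$ plus independent Gaussian noise of a fixed variance. The choice that gives the smallest confidence ellipsoid solves the \emph{$D$-optimal design problem}
\begin{equation}\label{eq:problem}
w^*:=\max_{S}\Bigg\{\bigg[\det\Big(\sum_{i\in S}\bm a_i\bm a_i^\top\Big)\bigg]^{1/m}:\ |S|=k\Bigg\}.
\end{equation}
Here $S$ ranges over subsets of $\{1,\dots,n\}$ in the problem \emph{without repetitions}, and over multisets in the problem \emph{with repetitions}. Listing every vector $k$ times reduces the second problem to the first, so we forbid repetitions unless we say otherwise.

The main theorem of Singh and Xie \cite[Theorem~1]{SX} is a $1/e$-approximation for \eqref{eq:problem} that holds for all $m\le k\le n$. Their proof rests on a long estimate for a ratio of elementary symmetric polynomials. This paper replaces that estimate by two observations about independent draws.

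Section~\ref{sec:model} gives the formulation and compares our argument with earlier ones. Section~\ref{sec:main} proves the theorem and then derandomizes it. Section~\ref{sec:asym} is a supplement on large $k$, and Section~\ref{sec:end} contains final remarks.

\medskip
\noindent\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and $\binom Ur$ is the family of $r$-element subsets of $U$. For $\bm z\in\R^n$ and $S\subseteq[n]$, put
\[
z_S=\prod_{i\in S}z_i,\qquad
F(\bm z)=\det\Big(\sum_{i\in[n]}z_i\bm a_i\bm a_i^\top\Big),\qquad
F(S)=\det\Big(\sum_{i\in S}\bm a_i\bm a_i^\top\Big).
\]
Empty products and $0^0$ equal $1$. The symbol $\rS$ always stands for a random set.

\section{Model Formulation, Related Literature and Contributions}\label{sec:model}

\subsection{Model Formulation}

The standard convex relaxation of \eqref{eq:problem} is
\begin{equation}\label{eq:relax}
\max_{\bm x}\Big\{F(\bm x)^{1/m}:\ \sum_{i\in[n]}x_i=k,\ \ \bm x\in[0,1]^n\Big\}.
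\end{equation}
Its value is at least $w^*$, because indicator vectors of $k$-sets are feasible. As in \cite{SX}, the algorithms start from an optimal solution of \eqref{eq:relax}, and a randomized algorithm is an \emph{$\alpha$-approximation} if its output satisfies $(\E[F(\rS)])^{1/m}\ge\alpha w^*$. Our rounding bounds hold for every feasible $\bm x$, and we fix one from now on.

\subsection{Related Literature}

Singh and Xie \cite{SX} sample a $k$-set $S$ with probability proportional to $x_S$. They reduce their theorem to the inequality $\Pr[T\subseteq\rS]\ge e^{-m}x_T$ for $m$-sets $T$, and we keep this reduction. To prove the inequality, they pass to a one-variable maximization by an averaging argument, Maclaurin's inequality and a generalized Newton inequality. They then prove monotonicity in $n$, let $n\to\infty$, compare coefficients with an exponential series, prove monotonicity in $k$, and let $k\to\infty$ \cite[Propositions~1 and~2]{SX}. We know of no other proof of the factor $1/e$ that covers every $k$ without repetitions.

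Rounding by independent draws is due to Nikolov \cite{Nik}. His argument for $k=m$ is the case $k=m$ of our Proposition~\ref{prop:count}. For $k>m$, independent draws were analyzed in \cite[Section~5]{SX} and by Lau, Wang and Zhou \cite{LWZ}. Both analyses count a vector as often as it is drawn, so they need repetitions, and \cite{LWZ} leaves open how to extend its method to the problem without them. In survey sampling, independent draws conditioned to be distinct are known as \emph{rejective sampling}, following H\'ajek \cite{Haj}.

Other methods give different guarantees. Local search was analyzed by Madan, Singh, Tantipongpipat and Xie \cite{MSTX} and by Lau and Zhou \cite{LZ}. The latter obtain the ratio $(k-m-1)/k$ without repetitions, which is strong for large $k$ but gives no constant when $k$ is close to $m$. Recent algorithms of Bansal, Li, Singh and Xu \cite{BLSX} and of Laddha \cite{Lad} allow any matroid constraint. In the normalization \eqref{eq:problem}, their ratios are about $e^{-14}$ and $e^{-2}$.

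\subsection{Contributions}

\begin{enumerate}
\item We show that independent draws, with duplicates discarded, give a $1/e$-approximation without repetitions for all $m\le k\le n$. The analysis evaluates one multinomial probability (Proposition~\ref{prop:count}).
\item We transfer this bound to the distribution of Singh and Xie by a coupling (Proposition~\ref{prop:couple}). This proves their theorem with the same algorithm, constant and range of parameters.
\end{enumerate}
These two propositions and the one-line Lemma~\ref{lem:reduce} form the entire proof. The material after Theorem~\ref{thm:main} recovers companion guarantees from \cite{SX} and is not used in it.

\section{Approximation Algorithms for $D$-optimal Design Problem}\label{sec:main}

In this section, we describe two sampling algorithms in terms of the same draws and analyze them together.

\subsection{Sampling Algorithms and Their Implementation}\label{sec:alg}

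A \emph{draw} is a random index that equals $i\in[n]$ with probability $x_i/k$.

\begin{algorithm}[ht]
\caption{Independent Draws with Duplicates Discarded}\label{alg:draw}
\begin{algorithmic}[1]
\State Make $k$ independent draws $I_1,\dots,I_k$
\State Output any $k$-element set $\rS\subseteq[n]$ that contains $\{I_1,\dots,I_k\}$
\end{algorithmic}
\end{algorithm}

Let $D$ be the event that $I_1,\dots,I_k$ are distinct. It has positive probability, since $\bm x$ has at least $k$ positive coordinates. A $k$-set $S$ can be drawn in $k!$ orders, each of probability $x_S/k^k$. Hence, conditioned on $D$, the set $\{I_1,\dots,I_k\}$ has the distribution used by Singh and Xie:
\begin{equation}\label{eq:SX}
\Pr[\rS=S]=\frac{x_S}{\sigma_k([n])}\quad\text{for }S\in\binom{[n]}k,
\qquad\text{where }\ \sigma_r(U):=\sum_{R\in\binom Ur}x_R .
\end{equation}

They sample from \eqref{eq:SX} by deciding one index at a time \cite[Algorithm~1]{SX}, which can be done as follows. Let $U_j=\{j,\dots,n\}$. The recursion $\sigma_r(U_j)=\sigma_r(U_{j+1})+x_j\sigma_{r-1}(U_{j+1})$ gives all $\sigma_r(U_j)$ with $r\le k$ in $O(nk)$ operations. For $j=1,\dots,n$, if $r\ge1$ places remain, take $j$ with probability $x_j\sigma_{r-1}(U_{j+1})/\sigma_r(U_j)$. The probabilities of the successive decisions telescope to \eqref{eq:SX}.

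\subsection{$m$-wise $\alpha$-positively Correlated Distributions}

The definition and lemma in this subsection come from \cite{SX}; we include the proof. Let $\bm A$ be the matrix with columns $\bm a_1,\dots,\bm a_n$, and let $\bm A_T$ consist of the columns indexed by $T$. The Cauchy--Binet formula for the product of $\bm A$ and $\mathrm{diag}(\bm z)\bm A^\top$ states that, for all $\bm z\in\R^n$,
\begin{equation}\label{eq:CB}
F(\bm z)=\sum_{T\in\binom{[n]}m}z_T\det(\bm A_T)^2 .
\end{equation}

\begin{definition}\label{def:corr}
A random $k$-set $\rS$ is \emph{$m$-wise $\alpha$-positively correlated} if $\Pr[T\subseteq\rS]\ge\alpha^m x_T$ for every $T\in\binom{[n]}m$.
\end{definition}

\begin{lemma}\label{lem:reduce}
If $\rS$ is $m$-wise $\alpha$-positively correlated, then $\E[F(\rS)]\ge\alpha^mF(\bm x)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:CB} to the indicator vector of $\rS$ and then to $\bm x$:
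\[
\E[F(\rS)]=\sum_T\Pr[T\subseteq\rS]\det(\bm A_T)^2\ge\alpha^m\sum_Tx_T\det(\bm A_T)^2=\alpha^mF(\bm x).\qedhere
\]
\end{proof}

\subsection{Analysis of Sampling Schemes}

Fix $T\in\binom{[n]}m$. Let $E_T$ be the event that every element of $T$ occurs \emph{exactly once} among $I_1,\dots,I_k$. Unlike the event that every element of $T$ occurs, it has a probability in product form.

\begin{proposition}\label{prop:count}
$\Pr[E_T]\ge e^{-m}x_T$.
\end{proposition}
\begin{proof}
There are $k!/(k-m)!$ ways to choose the positions of the elements of $T$, and the other $k-m$ draws must miss $T$. Put $b_j=j!/j^j$. Since $\sum_{i\in T}x_i\le m$,
\begin{equation}\label{eq:count}
\Pr[E_T]=\frac{k!}{(k-m)!}\cdot\frac{x_T}{k^m}\cdot\bigg(\frac{k-\sum_{i\in T}x_i}{k}\bigg)^{k-m}\ \ge\ \frac{b_k}{b_{k-m}}\,x_T .
\end{equation}
For every $j\ge0$ we have $b_{j+1}/b_j=\big(\frac{j}{j+1}\big)^j\ge 1/e$, so $b_k/b_{k-m}\ge e^{-m}$.
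\end{proof}

This is all that Algorithm~\ref{alg:draw} needs. For the distribution \eqref{eq:SX}, we show that conditioning on $D$ can only help.

\begin{proposition}\label{prop:couple}
$\Pr[E_T\mid D]\ge\Pr[E_T]$.
\end{proposition}
\begin{proof}
If $k=m$, then $E_T\subseteq D$ and the claim follows. If $k>m$, a draw misses $T$ with probability at least $1-m/k>0$. Let $\nu$ be the law of a draw conditioned to miss $T$, and let $q$ be the probability that $k-m$ independent samples from $\nu$ are distinct. Given $E_T$ and the positions of the elements of $T$, the other $k-m$ draws are independent samples from $\nu$. Hence
\[
\Pr[E_T\cap D]=q\,\Pr[E_T],
\]
and it suffices to show that $\Pr[D]\le q$.

Extend $I_1,\dots,I_k$ to an infinite sequence of independent draws, and look at the first $k-m$ draws that miss $T$. They are independent samples from $\nu$, so they are distinct with probability $q$. If $D$ occurs, then at most $m$ of $I_1,\dots,I_k$ lie in $T$. The $k-m$ draws in question are then among the first $k$, and so they are distinct. Thus $\Pr[D]\le q$.
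\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $m\le k\le n$ be positive integers and let $\bm x$ be feasible for \eqref{eq:relax}. Let $\rS$ be either the output of Algorithm~\ref{alg:draw} or a sample from \eqref{eq:SX}. Then $\rS$ is $m$-wise $\frac1e$-positively correlated, and
\[
\big(\E[F(\rS)]\big)^{1/m}\ge\frac1e\,F(\bm x)^{1/m}.
\]
In particular, both algorithms give a $\frac1e$-approximation for $D$-optimal design, with or without repetitions.
\end{theorem}
\begin{proof}
For Algorithm~\ref{alg:draw}, the event $E_T$ implies $T\subseteq\rS$. For \eqref{eq:SX}, we have $\Pr[T\subseteq\rS]=\Pr[E_T\mid D]$. By Propositions~\ref{prop:count} and~\ref{prop:couple}, in both cases $\Pr[T\subseteq\rS]\ge\Pr[E_T]\ge e^{-m}x_T$. Now apply Lemma~\ref{lem:reduce}. For the last statement take $\bm x$ optimal, after listing every vector $k$ times if repetitions are allowed.
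\end{proof}

The constant $b_k/b_{k-m}$ in \eqref{eq:count} is the reciprocal of the quantity $R_3(m,k)$ reached in the appendix of \cite{SX}, so their finer bound for fixed $m$ and $k$ is also retained.

Singh and Xie also show that the guarantee for \eqref{eq:SX} approaches $1/2$ as $k/m$ grows \cite[Corollary~1]{SX}. Their concluding binomial sum can be reached directly.

\begin{corollary}\label{cor:half}
If $\epsilon\in(0,1)$ and $k\ge\frac{m-1}{2\epsilon}$, then sampling from \eqref{eq:SX} is a $(\frac12-\epsilon)$-approximation.
\end{corollary}
\begin{proof}
Let $U=[n]\setminus T$ and $\rho=k/(k-m+1)$. Expanding the product $\sigma_1(U)\sigma_r(U)$ shows that $(r+1)\sigma_{r+1}(U)\le\sigma_1(U)\sigma_r(U)\le k\,\sigma_r(U)$. So $\sigma_{r+1}(U)\le\rho\,\sigma_r(U)$ for $r\ge k-m$, and
\[
\sigma_k([n])=\sum_{W\subseteq T}x_W\,\sigma_{k-|W|}(U)\le\sum_{W\subseteq T}\rho^{m-|W|}\sigma_{k-m}(U)=(1+\rho)^m\sigma_{k-m}(U).
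\]
As $\Pr[T\subseteq\rS]=x_T\,\sigma_{k-m}(U)/\sigma_k([n])$, Lemma~\ref{lem:reduce} applies with $\alpha=\frac1{1+\rho}=\frac12-\frac{m-1}{2(2k-m+1)}\ge\frac12-\epsilon$.
\end{proof}

\subsection{Deterministic Implementation}

As in \cite{SX}, we derandomize \eqref{eq:SX} by conditional expectations. They evaluate these from an $n\times n$ determinant in three variables, but an $m\times m$ determinant in one variable suffices. The identity behind this is known; it is used, for example, in \cite{DLM}.

Let $\rS$ have the law \eqref{eq:SX}. For $0\le j\le n$ and $S\subseteq[j]$, put $U=[n]\setminus[j]$ and $r=k-|S|$. The event $\rS\cap[j]=S$ has positive probability exactly when $r\ge0$ and $x_S\,\sigma_r(U)>0$. In that case define
\begin{equation}\label{eq:H}
H_j(S):=\E\big[F(\rS)\mid\rS\cap[j]=S\big]=\frac1{\sigma_r(U)}\sum_{R\in\binom Ur}x_R\,F(S\cup R).
\end{equation}

\begin{proposition}\label{prop:H}
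$H_j(S)$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
The denominator was computed in Section~\ref{sec:alg}. For $t\ge0$, let $z_i(t)$ equal $1$ for $i\in S$, $tx_i/(1+tx_i)$ for $i\in U$, and $0$ otherwise. By \eqref{eq:CB}, $F(\bm z(t))$ is the mean of $F$ on a random set that contains each $i$ independently with probability $z_i(t)$. Clearing denominators gives
\[
F(\bm z(t))\prod_{i\in U}(1+tx_i)=\sum_{R\subseteq U}t^{|R|}x_R\,F(S\cup R).
\]
Evaluate the left side at $t=0,1,\dots,n$ and interpolate. The coefficient of $t^r$ is the sum in \eqref{eq:H}.
\end{proof}

\begin{theorem}\label{thm:det}
The approximation ratios of Theorem~\ref{thm:main} and Corollary~\ref{cor:half} are attained by a deterministic polynomial-time rounding algorithm.
\end{theorem}
\begin{proof}
Start with $S=\emptyset$. For $j=1,\dots,n$, the number $H_{j-1}(S)$ is a weighted average of those of $H_j(S)$ and $H_j(S\cup\{j\})$ that are defined. Keep a choice of largest value. The final set has $k$ elements and satisfies $F(S)=H_n(S)\ge H_0(\emptyset)=\E[F(\rS)]$.
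\end{proof}

\section{Approximation Bounds in Asymptotic Regime}\label{sec:asym}

For completeness, we also derive the two randomized $(1-\epsilon)$-guarantees of \cite[Theorems~3 and~5]{SX}. Part~(i) below follows their use of independent rounding, but it repairs an oversized set by the standard device of random deletion instead of resampling. A better dependence on $\epsilon$ is known through local search \cite{LZ}. Part~(ii) is the bound of \cite{SX,LWZ}, obtained by counting positions as in \eqref{eq:count}.

\begin{theorem}\label{thm:asym}
Let $\epsilon\in(0,1)$. There is a randomized $(1-\epsilon)$-approximation for $D$-optimal design
\begin{enumerate}
\item[(i)] without repetitions if $k\ge\max\{2m/\epsilon,\,1/\epsilon^2\}$, and in particular if $k\ge\frac{4m}\epsilon+\frac{12}{\epsilon^2}\log\frac1\epsilon$;
\item[(ii)] with repetitions if $k\ge(m-1)/\epsilon$.
\end{enumerate}
\end{theorem}
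\begin{proof}
(i) Put each $i$ in a set $R$ independently with probability $x_i$. Let $\rS$ be a uniformly random $k$-subset of $R$ if $|R|>k$, and any $k$-set containing $R$ otherwise. Fix an $m$-set $T$, and let $Y=|R\setminus T|$ and $Z=\max\{m+Y-k,0\}$. The mean and the variance of $Y$ are at most $k$, so
\[
\E[Z]\le m+\E\big[\max\{Y-\E[Y],0\}\big]=m+\tfrac12\E\big|Y-\E[Y]\big|\le m+\tfrac12\sqrt k .
\]
Since $Z$ is independent of the event $T\subseteq R$, Jensen's inequality gives
\[
\Pr[T\subseteq\rS]\ge x_T\,\E\prod_{j=0}^{m-1}\frac{k-j}{k-j+Z}
\ge x_T\,\E\bigg[\Big(\frac{k-m+1}{k-m+1+Z}\Big)^m\bigg]
\ge x_T\Big(\frac{k-m+1}{k+1+\sqrt k/2}\Big)^m .
\]
So Lemma~\ref{lem:reduce} applies with some $\alpha\ge1-\frac mk-\frac1{2\sqrt k}\ge1-\epsilon$. The second condition on $k$ implies the first, because $4\epsilon+12\log\frac1\epsilon\ge4\epsilon+12(1-\epsilon)\ge1$.

(ii) Let $\bm x$ solve \eqref{eq:relax} without the constraints $x_i\le1$, and output the multiset of $k$ independent draws. Let $N_i$ be the multiplicity of $i$. The product $\prod_{i\in T}N_i$ counts the ways to assign to each $i\in T$ a position at which it was drawn, so its mean is $\frac{k!}{(k-m)!}\,x_T/k^m$. By \eqref{eq:CB},
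\[
\E[F(\bm N)]=\frac{k!}{(k-m)!\,k^m}F(\bm x)\ge\Big(1-\frac{m-1}k\Big)^mF(\bm x)\ge(1-\epsilon)^mF(\bm x).\qedhere
\]
\end{proof}

\section{Closing Remarks and Conclusion}\label{sec:end}

\noindent\textbf{Closing Remarks:} The determinant enters the proof of Theorem~\ref{thm:main} only through \eqref{eq:CB}. The rounding bound therefore holds for every multilinear homogeneous polynomial of degree $m$ with nonnegative coefficients. Also, no constant larger than $1/e$ can satisfy Definition~\ref{def:corr} for all parameters. Indeed, if $k=m$ and $x_i=m/n$, then summing over $T$ gives $1\ge\alpha^m\binom nm(m/n)^m$. Letting $n\to\infty$ and then $m\to\infty$ forces $\alpha\le1/e$.

\medskip
\noindent\textbf{Conclusion:} The $1/e$-approximation for $D$-optimal design follows from the probability that $m$ prescribed indices are each drawn exactly once. Forbidding repetitions does not change this guarantee, whether the duplicates are discarded or conditioned away.

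\end{document}
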